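\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uV}{\underline{V}}
\DeclareMathOperator{\Val}{Value}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Fixed points of generalized recursive games: number, configuration, and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the value map $V\mapsto \Val(A+VB)$ of a finite single-state generalized recursive game. Buck, Lee, Platnick, Wheeler, and Zumbrun asked how many fixed points it can have, and in what configurations of attraction and repulsion. For fixed $m\geq 2$, counting an interval of fixed points once, we show that the largest number in an $m\times n$ game has exact order $n^{\lceil m/2\rceil}$ when the matrix of changes in stakes has rank at most two, as in Guts poker. With no condition on the rank, the order lies between $n^{\lceil m/2\rceil}$ and $n^{m-1}$, which settles $m=2,3$. Every configuration of $K$ isolated fixed points occurs with $O(K^{1/3})$ strategies per player, and this order is optimal. It is attained by games in which one entry doubles the stakes, one ends play, and the rest leave the stakes unchanged. Such games of size $n\times n$ can have $2^{n-1}$ fixed points, and deciding whether player 1 can break even in them is coNP-complete.
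\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}
In this paper, we ask how complicated the fixed points of a game with increasing stakes can be. Our aim is to find the limits of the fixed-point method that Buck, Lee, Platnick, Wheeler, and Zumbrun \cite{BLPWZ} developed for such games and applied to Guts poker.

\medskip

{\bf Generalized recursive games.}
A finite single-state \emph{generalized recursive game} \cite{CCZ,BLPWZ}, or \emph{game} for short, is a pair of real $m\times n$ matrices $(A,B)$ with $B_{ij}\geq 0$. In each round player 1 picks a row $i$ and player 2 a column $j$. Player 1 receives $A_{ij}$ times the current stakes, and the stakes are then multiplied by $B_{ij}$. The \emph{value map} is
$$
T(V):=\Val(A+VB),
$$
where $\Val$ is the minimax value of a matrix. It is continuous and nondecreasing. With $J$ the matrix of ones, we set
\begin{equation}\label{f}
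C:=B-J,\qquad f(V):=T(V)-V=\Val(A+VC).
\end{equation}

As in \cite{BLPWZ}, player 1 may leave for a fee of one unit of the stakes. Put $V_0=-1$ and $V_{N+1}=T(V_N)$. The return $\uV$ that player 1 can force is $\lim V_N$ if $V_1>V_0$, and $-1$ otherwise. By monotonicity of $T$,
\begin{equation}\label{uV}
\uV=\inf\{V\geq -1:\ f(V)\leq 0\}.
\end{equation}
Thus it is not enough to find a fixed point: one must know that there is no earlier one.

\medskip

{\bf The fixed-point question.}
In the classical setting of Shapley \cite{Sh} and Everett \cite{E}, all $B_{ij}\leq 1$. Then $f$ is nonincreasing, the fixed points form at most one interval, and $\uV$ can be located by bisection. For increasing stakes, it is observed in \cite[\S2.2]{BLPWZ} that an $m\times 1$ game has at most two isolated fixed points. That section closes by asking how many a general $m\times n$ game can have, and how attraction and repulsion can be arranged among them.

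We count connected components of $\{f=0\}$, so that an interval of fixed points counts once. If there are exactly $K<\infty$ fixed points, the \emph{configuration} of the game is the list $(\sigma_0,\dots,\sigma_K)$ of signs of $f$ on the complementary intervals, from left to right. The $i$th fixed point attracts from below exactly when $\sigma_{i-1}=+$, and from above exactly when $\sigma_i=-$. There are $2^{K+1}$ conceivable configurations.

\medskip

{\bf Rank of the stakes.}
We call $\rho:=\operatorname{rank}(B-J)$ the \emph{rank} of the game. In continuous Guts with thresholds $p_i$, the expected stakes multiplier is $\sum_i(1-p_i)-1+2\prod_i p_i$. This is affine in $p_1$. Hence the discretized games of player 1 against a coalition in \cite{BLPWZ} all have rank at most two.

Another class of rank at most two consists of the \emph{double-or-stop games}, in which one entry of $B$ is $2$, one is $0$, and all the others are $1$. Here a matrix game is simply repeated, except that one pair of moves doubles the stakes and one pair ends play.

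\medskip

{\bf Parametric linear programming.}
The condition $f(V)\geq0$ is feasibility of a linear system whose coefficients depend on $V$, and we borrow several ideas from that subject. A parametric linear program can have exponentially many breakpoints \cite{Mu}. For fixed $d$, the deformed products of Amenta and Ziegler \cite{AZ} give $d$-polytopes with $n$ facets whose planar shadows have order $n^{\lfloor d/2\rfloor}$ vertices. Pardalos and Vavasis \cite{PV} obtained NP-hardness by testing a polytope against a single concave square. Our examples in Section \ref{s:many} likewise test a shadow against a parabola. To reach the sharp exponent, we make one coordinate of player 1's strategy carry two quantities at different scales.

On the algorithmic side, Boveroux, Carvalho, Lodi, and Louveaux \cite{BCLL} proved NP-completeness of the decision problems for optimizing a linear program over one scalar parameter in its constraint matrix. Sugishita and Carvalho \cite{SC} proved NP-completeness for bilevel linear programs with one upper-level variable. They use rapidly decreasing weights to make a linear program extract digits, a device we use in Section \ref{s:config}. Finding the least fixed point of a monotone map given by a circuit is NP-hard \cite[Prop.~2.1]{EPRY}, and our reduction follows the same plan.

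\subsection{Main results}\label{s:results}
Let $F_\rho(m,n)$ be the largest number of components of the fixed-point set of an $m\times n$ game of rank at most $\rho$. Let $F(m,n)$ be the largest number with no condition on the rank. Both are symmetric in $m$ and $n$, since passing to $(-A^T,B^T)$ replaces $f(V)$ by $-f(-V)$.

\subsubsection{Number}

\begin{theorem}[Number of fixed points]\label{t:count}
Let $m\geq 2$. Then $F_1(m,n)=2$. For $2\leq\rho\leq m$ and $n>m$,
\begin{equation}\label{count}
2\Big\lfloor \frac{n-1}{m}\Big\rfloor^{\lceil m/2\rceil}-1\ \leq\ F_\rho(m,n)\ \leq\ c_m\, n^{\lfloor (m+\rho-1)/2\rfloor},
\end{equation}
where $c_m$ depends only on $m$. In particular, for fixed $m$ and $n\to\infty$,
$$
F_2(m,n)=\Theta(n^{\lceil m/2\rceil}),\qquad F(2,n)=\Theta(n),\qquad F(3,n)=\Theta(n^2).
$$
\end{theorem}

So the bound of two fixed points in \cite{BLPWZ} extends to all games of rank one, and fails already at rank two.

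\begin{theorem}[Square games]\label{t:square}
For every $n\geq3$ there is an $n\times n$ double-or-stop game with at least $2^{n-1}$ isolated fixed points. Conversely, $F_2(n,n)=O(2.6^n)$ and $F(n,n)\leq n4^n$.
\end{theorem}

Both lower bounds count sign changes of $f$, so they survive small perturbations of the game. Together they determine $\log F$ up to a constant factor, uniformly in $m$ and $n$.

\begin{corollary}\label{c:uniform}
For $2\leq m\leq n$, we have $\binom{m+n}{m}^{1/8}\leq F_2(m,n)\leq F(m,n)\leq m\binom{m+n}{m}$.
\end{corollary}

\subsubsection{Configuration}
No configuration is forbidden. Most of them, however, need far larger games than Theorem \ref{t:square} might suggest.

\begin{theorem}[Configurations]\label{t:config}
There are absolute constants $c,c'>0$ such that the following hold for all $K\geq1$.
\begin{itemize}
\item[(i)] Each of the $2^{K+1}$ configurations of $K$ fixed points occurs in a double-or-stop game with at most $cK^{1/3}$ strategies per player, whose fixed points are $1,\dots,K$.
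\item[(ii)] At most $2^{K/2}$ of them occur in games, of any rank, with at most $c'K^{1/3}$ strategies per player.
\end{itemize}
\end{theorem}

The main step in (i) is Lemma \ref{l:sim}, by which $f$ can copy exactly the sign of a piecewise linear computation.

\subsubsection{Computation}
The same lemma shows that, unless $\mathrm{P}=\mathrm{NP}$, no improvement of the numerical scheme of \cite{BLPWZ} can approximate $\uV$ in polynomial time for all games.

\begin{theorem}[Complexity]\label{t:hard}
For games with rational entries written in binary, deciding whether $\uV\geq0$ is coNP-complete. Even for double-or-stop games, it is NP-hard to distinguish the case $\uV<-1/2$ from the case that $\uV=1$ is the only fixed point.
\end{theorem}

The rank also bounds the convergence rate when no strategy is fixed beforehand, a matter raised in \cite[Rmk.~2.1]{BLPWZ}.

\begin{proposition}[Convergence rate]\label{p:rate}
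Fix a game of rank $\rho$ with $-1<\uV<\infty$. Then $V_N\to\uV$ geometrically if $\rho=1$, and $\uV-V_N=O(N^{-1/(\rho-1)})$ if $\rho\geq2$, with constants depending on the game.
\end{proposition}

This is proved in Appendix \ref{s:rate}. The exponent is attained by a known game of Hansen, Ibsen-Jensen, and Miltersen \cite{HIM}. We also give there a $2\times2$ example showing that uniqueness of optimal strategies, the hypothesis of \cite[Thm.~1.4]{BLPWZ}, does not by itself make $\uV$ attracting from above.

\subsection{Discussion and open problems}\label{s:disc}
Our examples share with Guts the rank of the stakes, but not the payoffs. We make no claim that Guts itself has several fixed points. The results show that a uniqueness theorem for it must use more than the rank.

Two gaps remain in the count. For fixed $m\geq4$ and unrestricted rank, we do not determine the exponent of $F(m,n)$. The first open case is $m=4$, where it lies between $2$ and $3$. For square games, the base of exponential growth lies between $2$ and $4$, or between $2$ and $2.6$ in rank two. It would also be interesting to have a sharp form of Theorem \ref{t:config} when one player has far fewer strategies than the other.

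\section{General analysis}\label{s:gen}
We first prove the upper bounds. Mixed strategies $x,y$ are row vectors, and inequalities between vectors are entrywise. We use three elementary facts throughout.
\begin{itemize}
\item $\Val(M)$ is continuous in $M$. It is $\geq0$ exactly when $xM\geq0$ for some nonzero $x\geq0$, and $>0$ exactly when $xM>0$ for some $x\geq 0$.
\item Repeating rows or columns changes neither $f$ nor the rank.
\item For any real $A,C$ and small $\delta>0$, the pair $(\delta A,J+\delta C)$ is a game, and its $f$ has the sign of $\Val(A+VC)$. So $C$ may be taken arbitrary in counting fixed points.
\end{itemize}

\subsection{Minors}

\begin{lemma}\label{l:minors}
Let $M$ be an $m\times n$ matrix, and let $G=[\,I\mid M\,]$.
\begin{itemize}
\item[(i)] The sign of $\Val(M)$ is determined by the signs of the minors of $M$.
\item[(ii)] If $\Val(M)=0$, some optimal $x$ is orthogonal to at least $m$ columns of $G$. The determinant of any $m$ of these vanishes, and is up to sign a minor of $M$.
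\end{itemize}
\end{lemma}

\begin{proof}
We have $\Val(M)\geq0$ exactly when the pointed cone $\{x:xG\geq0\}$ has an extreme ray. This happens exactly when there are columns $g_1,\dots,g_{m-1}$ of $G$ such that the numbers
\begin{equation}\label{cramer}
\det(g_1,\dots,g_{m-1},g),\qquad g\text{ a column of }G,
\end{equation}
are not all zero, and are either all $\geq0$ or all $\leq0$. According to the positions of the columns, each is $0$, $\pm1$, or $\pm$ a minor of $M$. The same test applied to $-M^T$ decides whether $\Val(M)\leq0$. This proves (i).

For (ii), let the strategy $x$ span an extreme ray, and let $y$ be optimal for player 2. Then $My^T+Ir=0$ for some column vector $r\geq0$. This is a nontrivial nonnegative relation among the columns of $G$. Since $xG\geq0$, every column occurring in it is orthogonal to $x$. So the columns orthogonal to $x$ are dependent. As they include $m-1$ independent ones, there are at least $m$ of them. Any $m$ have determinant zero because $x\neq0$. In particular they are not the columns of $I$, so the determinant is $\pm$ a minor of $M$.
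\end{proof}

By (i), every boundary point of $\{f=0\}$ is a root of a minor of $A+VC$ that is not identically zero. A $k\times k$ minor has degree at most $k$ in $V$. Therefore
\begin{equation}\label{crude}
F(m,n)\leq\sum_k k\binom mk\binom nk=m\binom{m+n-1}{m}.
\end{equation}
By multilinearity of the determinant, each minor also has degree at most $\rho$.

\subsection{The lifted polytope}
To improve \eqref{crude}, we treat the products with $V$ as new variables. We use McMullen's Upper Bound Theorem \cite{M} in the following form: a $d$-polytope with at most $\kappa$ facets has at most $2\binom{\kappa-\lceil d/2\rceil}{\lfloor d/2\rfloor}$ vertices.

\begin{proposition}\label{p:upper}
Let $m\geq2$, $\rho\geq1$, and $d=m+\rho-1$. Then $F_\rho(m,n)\leq Z+1$, where
$$
Z:=2\rho\binom dm\binom{m+n+2\rho-\lceil d/2\rceil}{\lfloor d/2\rfloor}.
$$
\end{proposition}

\begin{proof}
Write $C=C_1C_2$, with $C_1$ of size $m\times\rho$ and $C_2$ of size $\rho\times n$.

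\medskip
{\bf Step 1.} We show that, for each $R>0$, there is a dense set of $A$ for which $f$ has at most $Z$ zeros in $[-R,R]$. Choose $R'>R\max_{i,l}|(C_1)_{il}|$, and set
$$
\Pi:=\Big\{(x,z)\in\R^m\times\R^\rho:\ \sum_i x_i=1,\quad x\geq0,\quad |z_l|\leq R',\quad xA+zC_2\geq0\Big\}.
$$
This is a bounded set given by $m+n+2\rho$ inequalities in an affine space of dimension $d$.

Perturb $A$ so that none of its minors vanishes. Then subtract a small constant $\delta_j$ from each column $j$, keeping the minors nonzero. On $\sum x_i=1$ this changes only the constant terms of the last $n$ inequalities. Suppose some inequalities with dependent gradients are all active at one point. The dependence must involve one of the last $n$, since the product of a simplex and a cube is simple. It therefore imposes a nontrivial affine equation on $(\delta_j)$. Avoiding finitely many hyperplanes, we may thus assume that $\Pi$ is empty, or is a $d$-polytope with exactly $d$ active inequalities at each vertex.

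Now let $f(V)=0$ with $|V|\leq R$. Take $x$ and $m$ columns of $[\,I\mid A+VC\,]$ from Lemma \ref{l:minors}(ii). The point $(x,VxC_1)$ lies in $\Pi$, and the $m$ corresponding inequalities are active there. They are then also active at some vertex. By the Upper Bound Theorem, there are at most $Z/\rho$ possible sets of $m$ columns. For each, $V$ is a root of a fixed minor of $A+VC$, which has degree at most $\rho$ and is nonzero at $V=0$. This gives at most $Z$ zeros.

\medskip
{\bf Step 2.} Let $A$ be arbitrary, and suppose $\{f=0\}$ has $K\geq2$ components. Choose zeros $P_1<\dots<P_K$, one in each, and points $Q_i\in(P_i,P_{i+1})$ with $f(Q_i)\neq0$. At least $(K-1)/2$ of the $f(Q_i)$ have the same sign. Take $\delta$ of that sign with $|\delta|<\min_i|f(Q_i)|$. For each such $i$, the function $f-\delta$ changes sign strictly on both $[P_i,Q_i]$ and $[Q_i,P_{i+1}]$. So every matrix close enough to $A-\delta J$ gives at least $K-1$ zeros in $[P_1,P_K]$. By Step 1, $K-1\leq Z$.
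\end{proof}

\subsection{Rank one}

\begin{proposition}\label{p:one}
The fixed-point set of a game of rank at most one has at most two components.
\end{proposition}

\begin{proof}
Write $C_{ij}=a_ib_j$. For each $V$ choose optimal strategies $x_V,y_V$ in $A+VC$, and put $p(V)=x_V\cdot a$ and $r(V)=y_V\cdot b$. Subtracting $x_H(A+LC)y_L^T\leq f(L)$ from $x_H(A+HC)y_L^T\geq f(H)$ gives
\begin{equation}\label{cross}
(H-L)\,p(H)\,r(L)\geq f(H)-f(L)\qquad\text{for all }H,L\in\R.
\end{equation}

Suppose that $P_1<Q_1<P_2<Q_2<P_3$, with $f(P_i)=0$ and $f(Q_i)\neq0$. If $f(Q_1)$ and $f(Q_2)$ have the same sign, select $P_1,Q_1,P_2,Q_2$. Otherwise select $P_1,Q_1,Q_2,P_3$. In either case the four points can be named so that $\{H,H'\}$ interlaces $\{L,L'\}$ and
$$
f(H)>f(L),\qquad f(H)>f(L'),\qquad f(H')>f(L),\qquad f(H')\geq f(L').
$$
By \eqref{cross} and the three strict inequalities, $p(H)p(H')r(L)r(L')\neq0$. Multiplying the four left sides of \eqref{cross}, we obtain $(H-L)(H-L')(H'-L)(H'-L')\geq0$. But this product is negative for interlacing pairs.
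\end{proof}

\section{Games with many fixed points}\label{s:many}
For the lower bounds it suffices to control $f$ at finitely many points.

\begin{lemma}\label{l:alt}
Suppose that $f$ is alternately $\geq0$ and $<0$ at $K+1$ increasing points. After an arbitrarily small change of $A$ alone, there are finitely many fixed points, and $f$ changes sign at $K$ or more of them.
\end{lemma}

\begin{proof}
Add a small positive constant to $A$, making all the signs strict. Then perturb $A$ so that none of its minors vanishes. Every minor of $A+VC$ is now a nonzero polynomial, so $f$ has finitely many zeros by Lemma \ref{l:minors}(ii).
\end{proof}

\subsection{A fixed number of rows}\label{s:rows}
Fix integers $k\geq0$ and $q\geq1$, and put $\theta=1/(4q)$ and $\eps=\theta^{2k}/(8q^2)$. We use $2k+1$ real unknowns $\xi,u_1,w_1,\dots,u_k,w_k$, and write
$$
u_0:=V,\qquad w_0:=V\xi,\qquad D_l(a):=w_l-2au_l+a^2.
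$$
One should think of $u_l$ as what remains of $V$ after $l$ digits are removed, of $w_l$ as $u_l^2$, and of $D_l(a)$ as $(u_l-a)^2$. Consider the system
\begin{align}
\xi&\leq V+\eps q,\label{S1}\\
|u_{l-1}-j-\theta u_l|&\leq 2\big(D_{l-1}(j)-\theta^2w_l\big), && 1\leq l\leq k,\quad j=0,\dots,q-1,\label{S2}\\
D_k(j+1/2)&\geq 1/4, && j=0,\dots,q-1.\label{S3}
\end{align}
For fixed $V$, it consists of $(2k+1)q+1$ linear inequalities.

Given digits $j_0,\dots,j_k\in\{0,\dots,q-1\}$ and $\eta\in\{0,1/2\}$, define
$$
a_k=j_k+\eta,\qquad a_{l-1}=j_{l-1}+\theta a_l\quad (l=k,\dots,1).
$$
By induction $0\leq a_l\leq q$, so $0\leq\theta a_l\leq1/4$. Hence the $2q^{k+1}$ numbers $a_0$ are distinct, and are ordered lexicographically by $(j_0,\dots,j_k,\eta)$. In particular $\eta$ alternates along them.

\begin{lemma}\label{l:digits}
Let $V=a_0$. If $\eta=0$, then \eqref{S1}--\eqref{S3} is solved by $u_l=a_l$, $w_l=a_l^2$ $(l\geq1)$, and any $\xi\in[V,V+\eps q]$. If $\eta=1/2$, there is no solution.
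\end{lemma}

\begin{proof}
Let $\eta=0$. Since $w_0\geq V^2$, we have $D_l(a)\geq(a_l-a)^2$ for all $l\geq0$. This gives \eqref{S3}, as $a_k$ is an integer. In \eqref{S2}, let $e$ be the integer $j_{l-1}-j$. The left side is $|e|$, and the right side is at least
$$
2\big((e+\theta a_l)^2-\theta^2a_l^2\big)=2e^2+4e\theta a_l\geq 2e^2-|e|\geq|e|.
$$

Let $\eta=1/2$, and suppose there is a solution. Direct expansion gives
$$
D_{l-1}(a_{l-1})-\theta^2D_l(a_l)=\big(D_{l-1}(j_{l-1})-\theta^2w_l\big)-2\theta a_l\,\big(u_{l-1}-j_{l-1}-\theta u_l\big).
$$
This is nonnegative by \eqref{S2}, since $0\leq2\theta a_l\leq1/2$. Together with \eqref{S3}, it follows that $D_0(a_0)\geq\theta^{2k}/4$. On the other hand, \eqref{S1} gives
$$
D_0(a_0)=V(\xi-V)\leq\eps q^2=\theta^{2k}/8,
$$
a contradiction.
\end{proof}

The unknown $\xi$ is needed only to supply the approximation $V\xi\approx V^2$, and is free within a short interval. We can therefore store $u_1$ in its position within that interval. This saves one row, which is what is needed to meet the upper bound for odd $m$.

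\begin{proof}[Proof of Theorem \ref{t:count}]
The upper bounds are Propositions \ref{p:upper} and \ref{p:one}. The $2\times1$ game $A=(-1,-1)^T$, $B=(0,2)^T$ has $f(V)=|V|-1$, so $F_1(m,n)=2$.

For the lower bound in \eqref{count}, take $k=\lceil m/2\rceil-1$ and $q=\lfloor(n-1)/m\rfloor$. The system has at most $mq+1\leq n$ inequalities. If $m=2k+2$, it has $m-1$ unknowns. If $m=2k+1$, then $k\geq1$, and we substitute
$$
u_1=(\xi-V)/\eps,
$$
again leaving $m-1$ unknowns. The substitution creates no solutions when $\eta=1/2$. When $\eta=0$, it preserves the solution with $\xi=V+\eps a_1$.

In both cases, let $\zeta\in\R^{m-1}$ be the vector of unknowns. Each inequality has the form
$$
\ell_j(\zeta)+V(b_j+b_j'\xi)\geq0,
$$
with $\ell_j$ affine and $b_j,b_j'$ constant. Choose a simplex with vertices $\zeta^1,\dots,\zeta^m$ containing a solution for each of the finitely many $V=a_0$ with $\eta=0$. Let $\xi^i$ be the $\xi$-coordinate of $\zeta^i$, and set
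$$
A_{ij}=\ell_j(\zeta^i),\qquad C_{ij}=b_j+b_j'\xi^i.
$$
Then $C$ has rank at most two. Reading mixed strategies as barycentric coordinates, we see that $\Val(A+VC)\geq0$ exactly when the system has a solution in the simplex. By Lemma \ref{l:digits}, this value is alternately $\geq0$ and $<0$ at $2q^{k+1}$ points. Lemma \ref{l:alt} completes the proof of \eqref{count}. The last assertions follow by taking $\rho=2$ or $\rho=m$.
\end{proof}

\subsection{Square games}\label{s:square}
To obtain double-or-stop games, we pass from inequalities to matrices in a different way. Let $\ell_1,\dots,\ell_n$ be affine functions of $d$ nonnegative unknowns. Their \emph{tableau} is the $(d+1)\times n$ matrix $M$ whose $j$th column lists the constant term and then the coefficients of $\ell_j$. Thus $(1,\zeta)M=(\ell_j(\zeta))_j$.

A nonnegative solution of the system $\ell_j\geq0$ gives $\Val(M)\geq0$, and one of $\ell_j>0$ gives $\Val(M)>0$. Call the system \emph{bounded} if no nonzero $\zeta\geq0$ makes the linear parts of all the $\ell_j$ nonnegative. For a bounded system both converses hold, because a nonzero $x\geq0$ with $xM\geq0$ must then have positive first entry.

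The next proof uses repeated folding, as in \cite{BN}; its use to approximate a square is familiar from \cite{Y}.

\begin{proof}[Proof of Theorem \ref{t:square}]
The bound on $F(n,n)$ follows from \eqref{crude}. Proposition \ref{p:upper} and Stirling's formula give $F_2(n,n)=O(n(27/4)^{n/2})$, and $\sqrt{27/4}<2.6$.

For the example, put $s=n-2$, $H=2^s$, and $h_l=2^{s-l}$. In terms of nonnegative unknowns $u,r_1,\dots,r_s$, define
$$
z_0=u-3H,\qquad z_l=z_{l-1}-h_l+r_l,\qquad \Psi=6Hu-9H^2+\sum_{l=1}^s(2h_lz_l+h_l^2).
$$
Let $A+VC$ be the $n\times n$ tableau of the system
\begin{equation}\label{fold}
u-V\geq0,\qquad z_l+h_l+z_{l-1}\geq0\quad(1\leq l\leq s),\qquad Vu-\Psi-1/4\geq0.
\end{equation}
The parameter $V$ occurs in just two entries, with coefficients $-1$ and $+1$. So $(A,J+C)$ is a double-or-stop game. Together with $r_l\geq0$, the middle inequalities say that $z_l+h_l\geq|z_{l-1}|$.

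Let $2H\leq V\leq4H$. With the constant terms deleted, the system gives $z_0=u\geq0$, $z_l\geq|z_{l-1}|$, and $(V-6H)u-2\sum h_lz_l\geq0$. This forces all unknowns to vanish, so the system is bounded.

\medskip
{\bf Case I ($V$ an even integer).} Take $u=V$ and $z_l=|z_{l-1}|-h_l$. Then $2h_lz_l+h_l^2=z_{l-1}^2-z_l^2$, and so $\Psi=V^2-z_s^2$. Now $z_s$ is odd, since $z_0,h_1,\dots,h_{s-1}$ are even and $h_s=1$. Thus \eqref{fold} holds, and $f(V)\geq0$.

\medskip
{\bf Case II ($V$ an odd integer).} Put $a_0=V-3H$ and $a_l=|a_{l-1}|-h_l$. By induction, $a_{l-1}$ is odd and $|a_{l-1}|<2h_l$ for $1\leq l\leq s$. Hence $a_s=0$. Any solution of \eqref{fold} would satisfy
$$
2a_{l-1}z_{l-1}-a_{l-1}^2\leq2(a_l+h_l)(z_l+h_l)-(a_l+h_l)^2=(2a_lz_l-a_l^2)+(2h_lz_l+h_l^2).
$$
Summing over $l$ gives $\Psi\geq6Hu-9H^2+2a_0z_0-a_0^2=2Vu-V^2$. Then $Vu-\Psi\leq V(V-u)\leq0$, contrary to \eqref{fold}. So $f(V)<0$.

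\medskip
Lemma \ref{l:alt} now gives at least $2H=2^{n-1}$ isolated fixed points, without changing $B$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:uniform}]
The upper bound follows from \eqref{crude}. If $n\leq2m$, then $\binom{m+n}m\leq2^{3m}$, while $F_2(m,n)\geq2^{m-1}\geq2^{m/2}$. Otherwise $q=\lfloor(n-1)/m\rfloor\geq2$, and $\binom{m+n}m\leq(\mathrm{e}(q+2))^m\leq q^{4m}$, while $F_2(m,n)\geq q^{m/2}$.
\end{proof}

\section{Configurations of attraction and repulsion}\label{s:config}
A fixed point at which $f$ keeps its sign can be destroyed by perturbation. So Theorem \ref{t:config} requires exact control of the sign of $f$ on the whole line.

\subsection{Programs as games}
Write $z_+=\max(z,0)$. A \emph{program of length $s$} computes
\begin{equation}\label{program}
w_1=(V+1)_+,\qquad w_k=\Big(a_k+\sum_{l<k}L_{kl}w_l\Big)_+\quad(2\leq k\leq s),
\end{equation}
and returns $g(V)=\gamma+\sum_kc_kw_k$. The coefficients are arbitrary real numbers. Affine combinations of earlier results cost no steps, while an absolute value, or a maximum or minimum of two quantities, costs $O(1)$ steps.

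\begin{lemma}[Simulation]\label{l:sim}
For every program of length $s$, there is a $(2s+1)\times(2s+1)$ double-or-stop game with $\sgn f(V)=\sgn g(V)$ for all $V\in\R$. For rational programs, the game is computable in polynomial time.
\end{lemma}

\begin{proof}
We write $g$ as a difference of two linear programs, with $V$ in the objective of one and in a constraint of the other. Let $L$ be the strictly lower triangular matrix in \eqref{program}. Put $R=I-L$ and $a=(V+1,a_2,\dots,a_s)^T$. Let $\Lambda\geq1$ bound all the $|c_k|$ and all the sums $\sum_l|L_{lk}|$.

Call $\lambda\in\R^s$ \emph{steep} if $\lambda_s>0$ and $\lambda_k\geq2\Lambda\lambda_{k+1}$ for $k<s$. We claim that, for steep $\lambda$,
\begin{equation}\label{dual}
\lambda\cdot w=\min\{\lambda\cdot u:\ u\geq0,\ Ru\geq a\}=\max\{\mu\cdot a:\ \mu\geq0,\ R^T\mu\leq\lambda\}.
\end{equation}
Certainly $u=w$ is feasible in the minimum. For $k=s,\dots,1$, define
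$$
\nu_k=\lambda_k+\sum_{l>k}L_{lk}\mu_l,\qquad
\mu_k=\begin{cases}\nu_k,&w_k>0,\\ 0,&w_k=0.\end{cases}
$$
If $0\leq\mu_l\leq2\lambda_l$ for all $l>k$, then the sum has absolute value at most $\lambda_k$. So, by induction, $0\leq\mu_k\leq\nu_k\leq2\lambda_k$. Hence $(R^T\mu)_k=\lambda_k+\mu_k-\nu_k\leq\lambda_k$, with equality when $w_k>0$. Also $(Rw)_k=a_k$ when $\mu_k>0$. Thus $\mu$ is feasible and $\lambda\cdot w=\mu\cdot Rw=\mu\cdot a$. Weak duality gives \eqref{dual}.

Take $\lambda_k=(8\Lambda)^{s+1-k}$. Since $|c_k|\leq\lambda_k/8$, both $\lambda$ and $\lambda+c$ are steep. Applying \eqref{dual} to $g=\gamma+(\lambda+c)\cdot w-\lambda\cdot w$, we obtain
\begin{equation}\label{gLP}
g(V)=\max\big\{\gamma+\mu\cdot a-\lambda\cdot u:\ \ \mu,u\geq0,\ \ \lambda+c-R^T\mu\geq0,\ \ Ru-a\geq0\big\}.
\end{equation}
Let $A+VC$ be the tableau of the objective and the $2s$ constraint functions, in the nonnegative unknowns $\mu,u$. The parameter $V$ occurs with coefficient $+1$ in the objective, where it multiplies $\mu_1$, and with coefficient $-1$ in the constant term of $(Ru-a)_1$. It occurs nowhere else, so this is a double-or-stop game.

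The system is bounded. Indeed, $\mu\geq0$ and $R^T\mu\leq0$ force $\mu_s=\dots=\mu_1=0$ in turn, and then $-\lambda\cdot u\geq0$ forces $u=0$. By \eqref{gLP}, it follows that $f(V)\geq0$ exactly when $g(V)\geq0$, and that $f(V)>0$ implies $g(V)>0$.

Finally, suppose $g(V)>0$. The $2s$ constraints hold strictly if $\mu=0$ and $u_1,u_2,\dots$ are chosen successively large enough. Moving a maximizer of \eqref{gLP} slightly toward this point makes all $2s+1$ functions positive. Hence $f(V)>0$.
\end{proof}

\subsection{Storing a configuration}
A program of length $O(r)$ can hold $r^2$ coefficients of $r$ bits each, and read out any one bit. This is the bit-extraction technique of \cite{BMM,BHLM}; we give the version we need.

\begin{lemma}\label{l:lookup}
Let $z$ be a quantity already computed by a program.
\begin{itemize}
\item[(i)] In $O(p)$ further steps one can compute numbers $b_0,\dots,b_{p-1}\in[0,1]$ that are the binary digits of $i$ whenever $z\in[i,i+1/2]$ for an integer $0\leq i<2^p$.
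\item[(ii)] Let $r\geq2$ be a power of two, and let $\chi:\{0,\dots,r^3-1\}\to\{0,1\}$. In $O(r)$ further steps one can compute a nonnegative number that equals $\chi(i)$ whenever $z\in[i,i+1/2]$ for an integer $0\leq i<r^3$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $S(z)=(2z+1)_+-(2z)_+$ takes values in $[0,1]$. It is $0$ for $z\leq-1/2$ and $1$ for $z\geq0$. For $k=p-1,\dots,0$, set $b_k=S(z-2^k)$ and replace $z$ by $z-2^kb_k$.

(ii) The base $r$ digits $i_1,i_2,i_3$ of $i$ are linear in its binary digits, which we compute by (i). Put $E(z)=(1-|z|)_+$, and compute the $3r$ indicators $E(i_d-a)$ for $d=1,2,3$ and integers $0\leq a<r$. Regard $\chi$ as a function of three digits, and let $X_{ab}=\sum_{k<r}\chi(a,b,k)2^k<2^r$. In $r$ more steps we obtain
$$
X_{i_1i_2}=\sum_b\Big(\sum_aX_{ab}E(i_1-a)-2^r\big(1-E(i_2-b)\big)\Big)_+.
$$
By (i), its binary digits $\beta_0,\dots,\beta_{r-1}$ take $O(r)$ steps. Return $\sum_k(\beta_k+E(i_3-k)-1)_+$.
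\end{proof}

Being continuous, such a program cannot be exact between the intervals $[i,i+1/2]$. We therefore use two tables, and switch each off wherever it may be inexact.

\begin{proof}[Proof of Theorem \ref{t:config}(i)]
Let $r$ be the least power of two with $r^3>K$, so that $2\leq r\leq2K^{1/3}$. Compute
$$
v=\min\big(\max(w_1-1,1/2),\,K+1/2\big),
$$
the point of $[1/2,K+1/2]$ nearest to $V$.

Next compute $\omega=1/2-\dist(v-1/2,2\mathbb{Z})$ in $O(\log r)$ steps, as follows. Start from $z=v-1/2\in[0,r^3]$, and replace $z$ by $|z-h|$ for $h=r^3/2,r^3/4,\dots,2$. This preserves the distance to $2\mathbb{Z}$ and ends with $z\in[0,2]$, where that distance is $1-|z-1|$. Put $\tau_0=\omega_+$ and $\tau_1=(-\omega)_+$. For $e=0,1$ we have $0\leq\tau_e\leq1/2$, and $\tau_e>0$ exactly when $v\in(2i+e,2i+e+1)$ for some integer $i$.

Let $\chi_e(i)=1$ if $2i+e\leq K$ and $\sigma_{2i+e}=+$, and let $\chi_e(i)=0$ otherwise. Let $t_e\geq0$ be the output of Lemma \ref{l:lookup}(ii) for the table $\chi_e$ and the input $(v-e)/2$. Return
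$$
g=\sum_{e=0,1}\big(2\min(\tau_e,t_e)-\tau_e\big).
$$
If $\tau_e=0$, the $e$th term is zero. If $\tau_e>0$, then $(v-e)/2\in(i,i+1/2)$ with $0\leq 2i+e\leq K$. So $t_e=\chi_e(i)$, and the term equals $\sigma_{2i+e}\tau_e$.

Thus $g$ vanishes exactly at $V=1,\dots,K$, and has the prescribed signs elsewhere. The program has length $O(r)$, so Lemma \ref{l:sim} completes the proof.
\end{proof}

\subsection{Optimality of the size}
We count sign conditions, as is done for VC dimension in \cite{GJ}. Here the locations of the fixed points vary with the game, so we first eliminate $V$. We use two standard results.

\medskip

(a) \emph{Cylindrical decomposition} \cite[Ch.~5]{BPR}. Let $\mathcal P$ consist of $s$ polynomials of degree at most $d$ in $(X,V)\in\R^k\times\R$. There is a family $\mathcal E$ of $s^2d^{O(1)}$ polynomials in $X$, of degree $O(d^2)$, with the following property. Over any connected semialgebraic set on which all members of $\mathcal E$ have constant sign, the distinct real roots in $V$ of the nonzero members of $\mathcal P$ form finitely many ordered continuous graphs. Each member of $\mathcal P$ has constant sign on each graph and on each complementary band.

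\medskip

(b) \emph{Number of cells} \cite[Ch.~7]{BPR}. The sign conditions on $s\geq2$ polynomials of degree at most $d$ in $k$ variables have in total $(sd)^{O(k)}$ connected components.

\begin{proof}[Proof of Theorem \ref{t:config}(ii)]
Repeating rows and columns, we may regard any game with at most $n$ strategies per player as an $n\times n$ game. Let $X=(A,C)\in\R^{2n^2}$, and let $\mathcal P$ be the set of minors of $A+VC$. It has at most $4^n$ members, each of degree at most $2n$.

By (a) and (b), $\R^{2n^2}$ splits into $(2^{O(n)})^{O(n^2)}$ pieces, on each of which the sequence of sign vectors of $\mathcal P$ along the $V$-axis is fixed. By Lemma \ref{l:minors}(i), so is the sequence of signs of $f$. Hence at most $2^{c_1n^3}$ configurations occur, for an absolute constant $c_1$. Take $c'=(2c_1)^{-1/3}$.
\end{proof}

\section{Computational complexity}\label{s:hard}

\begin{proof}[Proof of Theorem \ref{t:hard}]
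By \eqref{uV}, $\uV<0$ exactly when $f(V)\leq0$ for some $V\in[-1,0)$. Apply the test \eqref{cramer} to $-(A+VC)^T$. A certificate for $\uV<0$ is a choice of $n-1$ columns for which the test succeeds at some $V\in[-1,0)$. The $m+n$ determinants are polynomials in $V$ computable in polynomial time. The sign conditions realized by a list of rational univariate polynomials can be found in polynomial time \cite[Ch.~10]{BPR}. So the certificate can be checked, and deciding $\uV\geq0$ is in coNP.

For hardness, take a Boolean formula in conjunctive normal form with $p$ variables. Apply Lemma \ref{l:lookup}(i) to $z=2^{p+1}w_1$, obtaining $b_0,\dots,b_{p-1}\in[0,1]$. Give the $k$th variable the value $b_k$ and its negation the value $1-b_k$. Set
$$
\Phi=-\frac14+\sum_{\text{clauses}}\big(1-\text{largest value of a literal in the clause}\big),\qquad g=\min(\Phi,\,2-w_1).
$$
This is a rational program of polynomial size. Convert it to a game by Lemma \ref{l:sim}.

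Suppose the binary digits of some $i<2^p$ satisfy the formula. At $V=-1+i/2^{p+1}<-1/2$ we have $\Phi=-1/4$, so $f(V)<0$ and $\uV<-1/2$.

Suppose instead that the formula is unsatisfiable. For any $V$, round each $b_k$ to a nearest integer. Some clause is then false, so all its literals had value at most $1/2$, and $\Phi\geq1/4$. Therefore $\sgn f(V)=\sgn(1-V)$ for all $V$, and $\uV=1$ is the only fixed point.
\end{proof}

\appendix

\section{Convergence rate and overshoot}\label{s:rate}

\begin{proof}[Proof of Proposition \ref{p:rate}]
We use the theorem of Shapley and Snow \cite{SS}: if $\Val(M)\neq0$, then $M$ has a nonsingular square submatrix whose determinant, divided by the sum of its cofactors, equals $\Val(M)$.

On $[-1,\uV)$ we have $f>0$, and all cofactors of submatrices of $A+VC$ are bounded. Each of the finitely many minors that is not identically zero has degree at most $\rho$, so it vanishes to order at most $\rho$ at $\uV$. Hence $f(V)\geq c(\uV-V)^\rho$ just below $\uV$, for some $c>0$.

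Thus $e_N:=\uV-V_N$ eventually satisfies $0\leq e_{N+1}\leq e_N-ce_N^\rho$. For $\rho=1$ this is geometric decay. For $\rho\geq2$ it gives $e_{N+1}^{1-\rho}\geq e_N^{1-\rho}+c(\rho-1)$ as long as $e_{N+1}>0$, and the result follows.
\end{proof}

\begin{example}[Purgatory \cite{HIM}]
Consider the $\rho\times\rho$ game, $\rho\geq2$, with $A_{ij}=-1$ for $i>j$, with $B_{ij}=1$ for $i<j$, and with all other entries zero. It has rank $\rho$. For $V=-e\in[-1,0)$, the strategies $x_i\propto e^{i-1}$ and $y_j\propto e^{\rho-j}$ are equalizing, and give
$$
f(V)=\frac{e^\rho}{1+e+\dots+e^{\rho-1}}.
$$
So $\uV=0$, and the error has exact order $N^{-1/(\rho-1)}$.
\end{example}

\begin{example}[Overshoot]
Play matching pennies, with two heads doubling the stakes and two tails ending play:
$$
A=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad B=\begin{pmatrix}2&1\\1&0\end{pmatrix},\qquad A+VC=\begin{pmatrix}V-1&1\\1&-1-V\end{pmatrix}.
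$$
For $|V|<2$ the last matrix has no pure saddle point, and its value is $V^2/4$. For $|V|\geq2$ it has a pure saddle point of value $1$. Hence
$$
T(V)=V+\min(V^2/4,\,1),\qquad \uV=0.
$$
The optimal strategies in $A+\uV B=A$ are unique, both being $(1/2,1/2)$. Yet the iterates from every $V>0$ tend to $+\infty$.

So \cite[Thm.~1.4]{BLPWZ} needs a further nondegeneracy hypothesis. The expected stakes multiplier at this fixed point is exactly $1$, a case set aside in the discussion preceding the proof there. The example does not contradict the assertion that overshoot is nongeneric.
\end{example}

\begin{thebibliography}{BLPWZ}

\bibitem[AZ]{AZ} N. Amenta and G. M. Ziegler, \emph{Deformed products and maximal shadows of polytopes}, Contemp. Math. 223 (1999), 57--90.

\bibitem[BHLM]{BHLM} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res. 20 (2019), paper 63.

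\bibitem[BMM]{BMM} P. L. Bartlett, V. Maiorov, and R. Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998), 2159--2173.

\bibitem[BPR]{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem[BN]{BN} A. Ben-Tal and A. Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math. Oper. Res. 26 (2001), 193--205.

\bibitem[BCLL]{BCLL} L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux, \emph{On the complexity of linear programs with parametric constraint matrices}, arXiv:2610.20422.

\bibitem[BLPWZ]{BLPWZ} K. Buck, J. H. Lee, J. Platnick, A. Wheeler, and K. Zumbrun, \emph{Continuous guts poker and numerical optimization of generalized recursive games}, arXiv:2208.02788.

\bibitem[CCZ]{CCZ} L. Castronova, Y. Chen, and K. Zumbrun, \emph{Game-theoretic analysis of Guts Poker}, arXiv:2108.06556.

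\bibitem[EPRY]{EPRY} K. Etessami, C. H. Papadimitriou, A. Rubinstein, and M. Yannakakis, \emph{Tarski's theorem, supermodular games, and the complexity of equilibria}, arXiv:1909.03210.

\bibitem[E]{E} H. Everett, \emph{Recursive games}, Ann. of Math. Stud. 39 (1957), 47--78.

\bibitem[GJ]{GJ} P. W. Goldberg and M. R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn. 18 (1995), 131--148.

\bibitem[HIM]{HIM} K. A. Hansen, R. Ibsen-Jensen, and P. B. Miltersen, \emph{The complexity of solving reachability games using value and strategy iteration}, Theory Comput. Syst. 55 (2014), 380--403.

\bibitem[M]{M} P. McMullen, \emph{The maximum numbers of faces of a convex polytope}, Mathematika 17 (1970), 179--184.

\bibitem[Mu]{Mu} K. G. Murty, \emph{Computational complexity of parametric linear programming}, Math. Programming 19 (1980), 213--219.

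\bibitem[PV]{PV} P. M. Pardalos and S. A. Vavasis, \emph{Quadratic programming with one negative eigenvalue is NP-hard}, J. Global Optim. 1 (1991), 15--22.

\bibitem[Sh]{Sh} L. S. Shapley, \emph{Stochastic games}, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), 1095--1100.

\bibitem[SS]{SS} L. S. Shapley and R. N. Snow, \emph{Basic solutions of discrete games}, Ann. of Math. Stud. 24 (1950), 27--35.

\bibitem[SC]{SC} N. Sugishita and M. Carvalho, \emph{Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable}, arXiv:2510.21126.

\bibitem[Y]{Y} D. Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017), 103--114.

\end{thebibliography}

\end{document}
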